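# A short proof of the minimax rate for affine stochastic delay differential equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the stationary solution of

$$dX(t)=\Big(\int_{-r}^0X(t+u)g(u)\,du\Big)dt+\sigma\,dW(t),\qquad r,\sigma>0,$$

observed continuously up to time $T$. The unknown weight function $g$ lies in a ball of $H^s([-r,0])$, and its characteristic roots have real part at most $-\delta<0$. For $s>\frac12$, and provided this class has nonempty interior, Reiß proved that the minimax $L^2$-risk is of order $T^{-s/(2s+3)}$ and that a truncated Galerkin estimator attains it.

We give a short proof of this theorem, for the same estimator and for every $s>0$. Both risk bounds follow from one pointwise inequality for spectral densities. The upper bound then needs only a variance calculation, and the lower bound only a comparison of finite-dimensional Gaussian laws.

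## 1 Introduction

A linear delay equation driven by white noise is a regression model in which the regressor is the recent past of the response. The regressor is dependent over time, its law changes with the unknown parameter, and its covariance operator has an unbounded inverse. We show that, for the minimax rate, the spectral density is enough to handle all three difficulties.

### Stochastic delay differential equations

Fix $r>0$, put $I=[-r,0]$, and let $g\in L^2(I)$ be real-valued. We study

$$dX(t)=\Big(\int_IX(t+u)g(u)\,du\Big)dt+dW(t),\qquad t\ge0,\tag{1.1}$$

with a standard Brownian motion $W$. A diffusion coefficient $\sigma>0$ is removed by passing to $X/\sigma$, which does not change the estimator defined below. Stability is governed by

$$\chi_g(z):=z-\int_Ie^{zu}g(u)\,du,\qquad v_0(g):=\sup\{\operatorname{Re}z:\chi_g(z)=0\}.$$

If $v_0(g)<0$, there is a stationary solution, unique in law (Gushchin and Küchler 2000). We denote its law by $P_g$.

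### The estimation problem

The data are $(X(t),-r\le t\le T)$, the loss is the norm of $L^2(I)$, and the parameter set is

$$M=M(s,S,\delta):=\{g\in H^s(I):\|g\|_s\le S,\ v_0(g)\le-\delta\},\qquad s,S,\delta>0.$$

The minimax rate was found in the thesis of Reiß (2002a); see also Reiß (2002b). The upper bound for $s>\frac12$ is Theorem 4 in Section 5.3 of the thesis. The lower bound and the combined statement are Theorem 5 and Corollary 10 in Section 6.1.

Remarks 8 of the thesis conjecture that the Galerkin estimator attains the rate for all $s>0$, and Remarks 10 indicate how a different estimator can cover that range. Reiß (2005) treats wavelet thresholding over Besov classes, with rate $(T/\log T)^{-s/(2s+3)}$.

### The main results

Let $s,S,\delta>0$. Build the truncated Galerkin estimator $\hat g_{T,n}$ on any spaces of dimension $O(n)$ that satisfy the Jackson and Bernstein inequalities of Definition 2. These include all spaces admitted by Reiß. Theorem 1 gives

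$$\sup_{g\in M}E_g\|\hat g_{T,n}-g\|^2\lesssim n^{-2s}+\frac{n^3}{T}\qquad\text{for all }n\ge1,\ T>0.$$

If $M$ has nonempty interior in $H^s(I)$, Theorem 2 gives

$$\sup_{g\in M}E_g\|G_T-g\|^2\gtrsim T^{-2s/(2s+3)}\qquad\text{for every estimator }G_T\text{ and all }T\ge1.$$

Together they prove Reiß's theorem and remove the restriction $s>\frac12$.

### A general guideline

Section 2 shows that the covariance form of $X$ is uniformly equivalent to the squared $H^{-1}$-norm. From this it derives the central inequality, Lemma 2. Section 3 applies that lemma on an interval of length $r$ to obtain the upper bound. Section 4 applies it on an interval of length $T+r$ to obtain the lower bound. Two changes account for the shortening.

First, the thesis estimates the empirical covariance operator in the operator norm of $L^2$ and then perturbs the Galerkin equations. This involves Fredholm theory, the Feldman–Hájek theorem, weak compactness and moments of all orders, and it requires $n^4/T$ to be small. We measure the empirical covariance form relative to the true one. A variance bound then suffices, and only $n^2/T$ needs to be small.

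Second, the lower bound in the thesis uses likelihood ratios on path space, with a separate analysis of the stationary initial segment. We compare all finite-dimensional distributions directly, so the initial segment plays no special role.

Several of the devices are borrowed. The estimator and the use of Assouad's cube for this problem are due to Reiß. Comparing empirical and expected norms is standard in least squares theory; see Baraud (2002), Comte, Genon-Catalot and Rozenholc (2007), and Cohen, Davenport and Leviatan (2013). Cardot and Johannes (2010) analyse Galerkin estimators for independent functional data under a norm equivalence for the covariance operator. Basu and Michailidis (2015), among others, control sample covariances through the spectral density. Further credits appear where the ideas are used.

From the theory of delay equations we import only the classical description of the stationary solution stated in Section 2.1. No lemma of the thesis is used.

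### Notation

| Symbol | Meaning |
|---|---|
| $\langle\cdot,\cdot\rangle$, $\lVert\cdot\rVert$ | scalar product and norm of $L^2$ |
| $\mathcal F\mu(\xi)$ | $\int e^{i\xi t}\mu(dt)$; a function $h$ on $I$ is identified with the measure $\mathbf 1_Ih\,dt$ |
| $\lVert\phi\rVert_{H^\alpha(\mathbb R)}^2$ | $\frac1{2\pi}\int(1+\xi^2)^\alpha\lvert\mathcal F\phi(\xi)\rvert^2d\xi$ |
| $\lVert h\rVert_\alpha$, $\alpha>0$ | norm of $H^\alpha(I)$: the infimum of the $H^\alpha(\mathbb R)$-norms of extensions of $h$ |
| $\lVert\mu\rVert_{-1}$ | $\lVert\mu\rVert_{H^{-1}(\mathbb R)}$ |
| $A\lesssim B$, $A\sim B$ | $A\le CB$; both $A\lesssim B$ and $B\lesssim A$ |

Constants depend only on $r,s,S,\delta$ and on the constants in Definition 2. They never depend on $g\in M$, $n$ or $T$.

## 2 Affine stochastic delay equations

This section contains the two estimates shared by the upper and the lower bound. The first determines the size of the spectral density, uniformly over $M$. The second limits how strongly linear functionals of a finite piece of the path can concentrate at one frequency.

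### 2.1 Stationary solutions

Let $v_0(g)<0$. The fundamental solution $x_0$ of the noiseless equation decays exponentially, and its Laplace transform is $1/\chi_g$ on $\{\operatorname{Re}z>v_0(g)\}$ (Hale and Verduyn Lunel 1993). The stationary solution is

$$X(t)=\int_{-\infty}^tx_0(t-u)\,dW(u),$$

with $W$ extended to the real line (Gushchin and Küchler 2000). Thus $X$ is a continuous centred Gaussian process, and Plancherel's identity gives

$$E_g[X(t)X(t')]=\int e^{i\xi(t-t')}f_g(\xi)\,d\xi,\qquad f_g(\xi):=\frac1{2\pi|\chi_g(i\xi)|^2}.\tag{2.1}$$

**Lemma 1.** *Uniformly in $g\in M$ and $\xi\in\mathbb R$, we have $f_g(\xi)\sim(1+\xi^2)^{-1}$.*

*Proof.* Put $A:=2\delta+\sqrt r\,Se^{\delta r}$. On the half-plane $\operatorname{Re}z>-\delta$, the function $\chi_g$ has no zeros, and

$$|\chi_g(z)-z|\le\sqrt r\,Se^{\delta r}\le|z+A|,\qquad |z|\le|z+A|.$$

Hence

$$U(z):=\log\frac{2|z+A|}{|\chi_g(z)|}$$

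is harmonic and nonnegative there. At $z_0=2A+i\xi$ we have $|\chi_g(z_0)|\ge|z_0|-A\ge\frac12|z_0|$ and $|z_0+A|\le\frac32|z_0|$. So $U(z_0)\le\log6$. Harnack's inequality in the open disc with centre $z_0$ and radius $2A+\delta$ yields

$$0\le U(i\xi)\le\frac{4A+\delta}{\delta}\log6.$$

Therefore $|\chi_g(i\xi)|^2\sim A^2+\xi^2\sim1+\xi^2$. ∎

### 2.2 The covariance form

**Definition 1.** For compactly supported complex measures $\mu,\nu$ and $g\in M$, set

$$Y_\mu(t):=\int X(t+u)\,\mu(du),\qquad [\mu,\nu]_g:=E_g\big[Y_\mu(0)\overline{Y_\nu(0)}\big]=\int\mathcal F\mu\,\overline{\mathcal F\nu}\,f_g\,d\xi.$$

Write $|\mu|_g^2:=[\mu,\mu]_g$ and $p_\mu:=|\mathcal F\mu|^2f_g$.

By (2.1), $p_\mu$ is the spectral density of the stationary process $Y_\mu$, and $\int p_\mu=|\mu|_g^2$. Since $f_g>0$, the form $[\cdot,\cdot]_g$ is a scalar product. Lemma 1 shows that

$$|\mu|_g\sim\|\mu\|_{-1}.\tag{2.2}$$

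Fourier inversion and the Cauchy–Schwarz inequality give, for complex-valued $\phi\in H^1(\mathbb R)$,

$$\Big|\int\phi\,d\mu\Big|\le\|\phi\|_{H^1(\mathbb R)}\|\mu\|_{-1}.\tag{2.3}$$

**Lemma 2.** *Let $g\in M$. Suppose that $\mu_1,\dots,\mu_m$ are orthonormal for $[\cdot,\cdot]_g$ and are supported in a common interval $J$ of length $L$. Then*

$$\sum_{j=1}^mp_{\mu_j}(\xi)\lesssim1+L\qquad\text{for all }\xi\in\mathbb R,$$

*with a constant independent of $m$ and $J$.*

*Proof.* Fix $\xi$ and put

$$\kappa:=\sum_j|\mathcal F\mu_j(\xi)|^2,\qquad\mu:=\sum_j\overline{\mathcal F\mu_j(\xi)}\,\mu_j.$$

Then $\mathcal F\mu(\xi)=\kappa=|\mu|_g^2$. The function $\phi(t):=e^{i\xi t-\operatorname{dist}(t,J)}$ equals $e^{i\xi t}$ on $J$, and

$$\|\phi\|_{H^1(\mathbb R)}^2=\|\phi\|^2+\|\phi'\|^2=(1+\xi^2)(L+1)+1.$$

By (2.3), (2.2) and Lemma 1,

$$\kappa^2=\Big|\int\phi\,d\mu\Big|^2\lesssim(1+L)(1+\xi^2)\,\kappa\lesssim\frac{(1+L)\,\kappa}{f_g(\xi)}.$$

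Thus $\kappa f_g(\xi)\lesssim1+L$, which is the claim. ∎

**Remark 1.** Deducing a bound for a sum of squares from a bound on point evaluation is the familiar Christoffel function argument. It is used in statistics by Birgé and Massart (1998), for example. Here it is applied in the frequency variable.

## 3 The Galerkin estimator

We first define the estimator and exhibit admissible approximation spaces. We then bound its error in the norm $|\cdot|_g$, where the problem is well conditioned. The passage to $L^2$ comes last and costs a factor $n$. All functions on $I$ are real-valued from now on.

### 3.1 Construction of the estimator

**Definition 2.** Let $V_n\subset L^2(I)$, $n\ge1$, be subspaces with $\dim V_n\lesssim n$, and let $P_n$ be the $L^2$-orthogonal projection onto $V_n$. The sequence is *$s$-approximating* if

$$\|h-P_nh\|\lesssim n^{-\alpha}\|h\|_\alpha\qquad\text{for }h\in H^\alpha(I),\ \alpha\in\{s,2\},\tag{3.1}$$

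$$\|v\|\lesssim n\|v\|_{-1}\qquad\text{for }v\in V_n.\tag{3.2}$$

**Example 1.** Fix an integer $m\ge\max(s,2)$ and divide $I$ into $n$ equal cells. Let $V_n$ consist of all functions that are polynomials of degree less than $m$ on each cell. Then $\dim V_n=mn$, and we check both inequalities.

Taylor's formula on each cell gives $\|h-P_nh\|\lesssim n^{-m}\|h^{(m)}\|$ for $h\in H^m(I)$. Now let $h\in H^\alpha(I)$ with $0<\alpha\le m$. Extend $h$ to $\mathbb R$ with comparable norm, and split it into the parts $h_1$ and $h_2$ with frequencies $|\xi|\le n$ and $|\xi|>n$. Then

$$\|h-P_nh\|\lesssim n^{-m}\|h_1^{(m)}\|+\|h_2\|\lesssim n^{-\alpha}\|h\|_\alpha.$$

For (3.2) we use the bubble functions of finite element analysis (Verfürth 1996). Given $v\in V_n$, put $\phi(u):=v(u)\sin^2(\pi nu/r)$ on $I$ and $\phi:=0$ elsewhere. This function vanishes at the ends of each cell, so $\phi\in H^1(\mathbb R)$. Rescale each cell to $[0,1]$ and use the equivalence of norms on polynomials of degree less than $m$. This gives

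$$\|v\|^2\lesssim\langle v,\phi\rangle,\qquad\|\phi\|_{H^1(\mathbb R)}\lesssim n\|v\|.$$

Now (2.3) implies (3.2).

**Remark 2.** Definition 2 covers Definition 7 of Reiß (2002a). There, (3.2) is replaced by $\langle Qv,v\rangle\gtrsim n^{-2}\|v\|^2$ for one fixed operator $Q$, of either of two kinds. It suffices to check that $\langle Qv,v\rangle\le C_Q\|v\|_{-1}^2$.

- $Q$ is the covariance operator for a weight measure $a$ with $v_0(a)<0$. Formula (2.1) remains valid, and the proof of Lemma 1 applies with $\|a\|_{TV}$ in place of $\sqrt r\,S$ and $-v_0(a)$ in place of $\delta$.
- $Q$ has kernel $\min(t,u)+r+1$. Then $\phi=Qv$ satisfies $\langle Qv,v\rangle=\phi(-r)^2+\|\phi'\|^2\sim\|\phi\|_1^2$, while $\langle Qv,v\rangle\le\|\phi\|_1\|v\|_{-1}$ by (2.3).

**Definition 3.** For $h,k\in L^2(I)$ put

$$[h,k]_T:=\frac1T\int_0^TY_h(t)Y_k(t)\,dt,\qquad|h|_T^2:=[h,h]_T.$$

Let $\tilde g\in V_n$ solve the Galerkin equations

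$$[\tilde g,v]_T=\frac1T\int_0^TY_v(t)\,dX(t)\qquad\text{for all }v\in V_n,\tag{3.3}$$

and set $\tilde g:=0$ if this system is singular. The *truncated Galerkin estimator* $\hat g_{T,n}$ equals $\tilde g$ if $\|\tilde g\|\le S$, and $S\tilde g/\|\tilde g\|$ otherwise.

**Remark 3.** This is the estimator in Section 5.3 of the thesis. The integral in (3.3) can be computed from the path without knowing $g$. Indeed,

$$E_g(Y_v(t)-Y_v(t'))^2\le(t-t')^2\int\xi^2p_v\,d\xi\lesssim(t-t')^2\|v\|^2.$$

So the continuous process $Y_v$ has finite expected variation on $[0,T]$, and the Itô integral is almost surely a Riemann–Stieltjes integral.

### 3.2 Upper bound for the $L^2$-risk

Fix $g\in M$ and an $s$-approximating sequence. Let $(e_j)$ be a basis of $V_n$ that is orthonormal for $[\cdot,\cdot]_g$. This basis is used only in the proofs. By stationarity, $E_g[h,k]_T=[h,k]_g$.

**Lemma 3.** *The event*

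$$B:=\{|v|_g^2\le2|v|_T^2\text{ for all }v\in V_n\}$$

*satisfies $P_g(B^c)\lesssim n^2/T$.*

*Proof.* Let $h\in L^2(I)$, and let $c=\mathcal Fp_h$ be the covariance function of $Y_h$. Since $Y_h$ is centred Gaussian, $\operatorname{Cov}_g(Y_h(t)^2,Y_h(t')^2)=2c(t-t')^2$. Lemma 2 with $m=1$ and $J=I$ gives $\sup p_h\lesssim|h|_g^2$. By Plancherel's identity,

$$\operatorname{Var}_g|h|_T^2\le\frac2T\int c^2\,dt=\frac{4\pi}T\int p_h^2\,d\xi\lesssim\frac{|h|_g^4}T.$$

The identity $4[e_j,e_k]_T=|e_j+e_k|_T^2-|e_j-e_k|_T^2$ now shows that $\operatorname{Var}_g[e_j,e_k]_T\lesssim1/T$.

The matrix $([e_j,e_k]_T)_{j,k}$ has the identity as its mean. On $B^c$ it has an eigenvalue below $\frac12$, so its Hilbert–Schmidt distance from the identity exceeds $\frac12$. Markov's inequality yields

$$P_g(B^c)\le4\sum_{j,k}\operatorname{Var}_g[e_j,e_k]_T\lesssim\frac{n^2}T.\qquad∎$$

**Theorem 1.** *Let $s,S,\delta>0$ and let $(V_n)$ be $s$-approximating. For all $n\ge1$ and $T>0$,*

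$$\sup_{g\in M(s,S,\delta)}E_g\|\hat g_{T,n}-g\|^2\lesssim n^{-2s}+\frac{n^3}T.$$

*For $n\sim T^{1/(2s+3)}$ the right-hand side is of order $T^{-2s/(2s+3)}$.*

*Proof.* Put $h:=g-P_ng$, so that $\|h\|\lesssim n^{-s}$ by (3.1).

The Aubin–Nitsche duality argument (see Ciarlet 1978) gains one more power of $n$ in the norm $|\cdot|_g$. Define $\phi$ by $\mathcal F\phi=\mathcal Fh/(1+\xi^2)$, so that $\|\phi\|_{H^2(\mathbb R)}=\|h\|$, and restrict it to $I$. Since $h\perp V_n$, (2.2) and (3.1) give

$$|h|_g^2\lesssim\|h\|_{-1}^2=\langle h,\phi\rangle=\langle h,\phi-P_n\phi\rangle\lesssim n^{-2}\|h\|^2\lesssim n^{-2s-2}.\tag{3.4}$$

For the noise, put

$$N_j:=\frac1T\int_0^TY_{e_j}(t)\,dW(t),\qquad Z:=\Big(\sum_jN_j^2\Big)^{1/2}.$$

The Itô isometry gives

$$E_gZ^2=\frac{\dim V_n}T\lesssim\frac nT.\tag{3.5}$$

On $B$ the system (3.3) is nonsingular. Write $w:=\tilde g-P_ng=\sum_jw_je_j$. Since $dX=Y_g\,dt+dW$, the system reads $[w,e_j]_T=[h,e_j]_T+N_j$. Multiplying by $w_j$ and summing, we obtain on $B$

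$$|w|_T^2=[h,w]_T+\sum_jw_jN_j\le|h|_T|w|_T+Z|w|_g\le\big(|h|_T+\sqrt2\,Z\big)|w|_T.$$

Hence, by (3.2) and (2.2), we have on $B$

$$\|w\|^2\lesssim n^2|w|_g^2\le2n^2|w|_T^2\lesssim n^2\big(|h|_T^2+Z^2\big).$$

Take expectations and use $E_g|h|_T^2=|h|_g^2$, (3.4) and (3.5). This gives

$$E_g\big[\|w\|^2\mathbf 1_B\big]\lesssim n^{-2s}+\frac{n^3}T.$$

Truncation is the metric projection onto an $L^2$-ball containing $g$. Therefore $\|\hat g_{T,n}-g\|^2\le\|\tilde g-g\|^2=\|h\|^2+\|w\|^2$ on $B$, and $\|\hat g_{T,n}-g\|\le2S$ everywhere. By Lemma 3, the contribution of $B^c$ is at most $4S^2P_g(B^c)\lesssim n^2/T$. ∎

## 4 Lower risk bound

We show that two weight functions cannot be reliably distinguished when their $H^{-1}$-distance is a small multiple of $T^{-1/2}$. The lower bound then follows from a cube of oscillating perturbations.

### 4.1 The distance between two stationary laws

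Put

$$d_T(g,g'):=\sup\{|P_g(A)-P_{g'}(A)|:A\in\sigma(X(t),-r\le t\le T)\}.$$

**Proposition 1.** *For $g,g'\in M$ and $T\ge1$, we have $d_T(g,g')^2\lesssim T\,\|g-g'\|_{-1}^2$.*

*Proof.* Fix distinct times $t_1,\dots,t_m\in[-r,T]$. On the space of real measures supported at these times, choose a basis $\mu_1,\dots,\mu_m$ that is orthonormal for $[\cdot,\cdot]_g$ and orthogonal for $[\cdot,\cdot]_{g'}$. The variables $\int X\,d\mu_j$ form an invertible linear image of $(X(t_1),\dots,X(t_m))$. Under $P_g$ they are independent and $N(0,1)$. Under $P_{g'}$ they are independent and $N(0,\lambda_j)$, where

$$\lambda_j=|\mu_j|_{g'}^2=\int\rho\,p_{\mu_j}\,d\xi,\qquad\rho:=\frac{f_{g'}}{f_g}.$$

Here each $p_{\mu_j}=|\mathcal F\mu_j|^2f_g$ is a probability density.

The function $\Phi(x):=x+x^{-1}-2$ is convex and nonnegative on $(0,\infty)$, and $x-1-\log x\le\Phi(x)$. Let $K$ be the Kullback–Leibler divergence of the law of $(X(t_j))_j$ under $P_{g'}$ from its law under $P_g$. Jensen's inequality and Lemma 2 with $J=[-r,T]$ give

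$$2K=\sum_j(\lambda_j-1-\log\lambda_j)\le\sum_j\Phi(\lambda_j)\le\int\Phi(\rho)\sum_jp_{\mu_j}\,d\xi\lesssim T\int\Phi(\rho)\,d\xi.\tag{4.1}$$

Write $a=|\chi_g(i\xi)|$ and $b=|\chi_{g'}(i\xi)|$. Then $\rho=a^2/b^2$ and $|a-b|\le|\mathcal F(g-g')(\xi)|$. By Lemma 1,

$$\Phi(\rho)=(a-b)^2\Big(\frac1a+\frac1b\Big)^2\lesssim\frac{|\mathcal F(g-g')(\xi)|^2}{1+\xi^2}.$$

Thus $K\lesssim T\|g-g'\|_{-1}^2$, with a constant independent of $m$ and of the chosen times.

Pinsker's inequality gives $|P_g(A)-P_{g'}(A)|^2\le K/2$ for all $A\in\sigma(X(t_1),\dots,X(t_m))$. Events depending on finitely many times form an algebra that generates $\sigma(X(t),-r\le t\le T)$. Every event in this $\sigma$-algebra can be approximated by them in $(P_g+P_{g'})$-measure, so the bound extends to it. ∎

**Remark 4.** The use of Jensen's inequality in an eigenbasis is the argument behind the trace inequality of Berezin (1972). Combined with Lemma 2, it gives in (4.1) a finite-horizon counterpart of the spectral formula for the Gaussian relative entropy rate (see Ihara 1993).

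### 4.2 The minimax rate

**Theorem 2.** *Let $s,S,\delta>0$ be such that $M(s,S,\delta)$ has nonempty interior in $H^s(I)$. For $T\ge1$, every $L^2(I)$-valued estimator $G_T$ based on $(X(t),-r\le t\le T)$ satisfies*

$$\sup_{g\in M(s,S,\delta)}E_g\|G_T-g\|^2\gtrsim T^{-2s/(2s+3)}.$$

*Proof.* We use the method of Assouad (1983). Fix an interior point $g_0$ of $M$ and a function $\theta\in C_c^\infty((-r,0))$ with $\|\theta'\|=1$. With $n:=\lceil T^{1/(2s+3)}\rceil$, put

$$\theta_k(u):=n^{-1/2}\theta(nu+kr),\qquad\psi_k:=\theta_k',\qquad k=0,\dots,n-1.$$

The $\psi_k$ have disjoint supports in $I$ and are orthonormal in $L^2$. Since $|\mathcal F\psi_k|=|\xi|\,|\mathcal F\theta_k|$,

$$\|\psi_k\|_{-1}\le\|\theta_k\|=n^{-1}\|\theta\|.\tag{4.2}$$

For $\varepsilon\in\{-1,1\}^n$ and a constant $c>0$ to be chosen, define

$$\beta_\varepsilon:=\sum_k\varepsilon_k\psi_k,\qquad\gamma:=c\,n^{-s-1/2},\qquad g_\varepsilon:=g_0+\gamma\beta_\varepsilon.$$

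With $m=\lceil s\rceil$ we have $(1+\xi^2)^s\lesssim n^{2s}(1+(\xi/n)^{2m})$. As the supports are disjoint,

$$\|\beta_\varepsilon\|_s^2\lesssim n^{2s}\big(\|\beta_\varepsilon\|^2+n^{-2m}\|\beta_\varepsilon^{(m)}\|^2\big)\lesssim n^{2s+1}.$$

Hence $\|g_\varepsilon-g_0\|_s\lesssim c$. So all $g_\varepsilon$ lie in $M$ once $c$ is small enough, independently of $n$.

Suppose $\varepsilon$ and $\varepsilon'$ differ only in coordinate $k$. Proposition 1 and (4.2) give

$$d_T(g_\varepsilon,g_{\varepsilon'})^2\lesssim T\gamma^2n^{-2}=c^2Tn^{-2s-3}\le c^2.$$

Decrease $c$ so that $d_T(g_\varepsilon,g_{\varepsilon'})\le\frac12$. Let $\hat\varepsilon_k$ be the sign of $\langle G_T-g_0,\psi_k\rangle$, with the sign of zero taken to be $1$. The events $\{\hat\varepsilon_k\ne\varepsilon_k\}$ and $\{\hat\varepsilon_k\ne\varepsilon_k'\}$ are complementary, so

$$P_{g_\varepsilon}(\hat\varepsilon_k\ne\varepsilon_k)+P_{g_{\varepsilon'}}(\hat\varepsilon_k\ne\varepsilon_k')\ge\tfrac12.\tag{4.3}$$

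Bessel's inequality gives $\|G_T-g_\varepsilon\|^2\ge\gamma^2\sum_k\mathbf 1\{\hat\varepsilon_k\ne\varepsilon_k\}$. Average over $\varepsilon$ and, for each $k$, pair the sign vectors as in (4.3). This yields

$$2^{-n}\sum_\varepsilon E_{g_\varepsilon}\|G_T-g_\varepsilon\|^2\ge\frac{n\gamma^2}4=\frac{c^2}4n^{-2s}\gtrsim T^{-2s/(2s+3)}.\qquad∎$$

**Corollary 1.** *Let $s,S,\delta>0$ be such that $M(s,S,\delta)$ has nonempty interior in $H^s(I)$. For $T\ge r+1$,*

$$\inf_{G_T}\ \sup_{g\in M(s,S,\delta)}\big(E_g\|G_T-g\|^2\big)^{1/2}\sim T^{-s/(2s+3)}.$$

*This holds whether the estimators use the path on $[-r,T]$ or only on $[0,T]$.*

*Proof.* Theorem 2 gives the lower bound in both cases. For the upper bound, the shifted path $(X(t+r),-r\le t\le T-r)$ uses only observations on $[0,T]$. By stationarity it has the law of $(X(t),-r\le t\le T-r)$. Apply Theorem 1 to it, with the spaces of Example 1 and the horizon $T-r\sim T$. ∎

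**Remark 5.** Every $g_0$ with $\|g_0\|_s<S$ and $v_0(g_0)<-\delta$ is an interior point of $M$. Indeed, $|\chi_{g_0}|$ has a positive infimum on $\{\operatorname{Re}z\ge-\delta\}$, and on that half-plane $|\chi_g-\chi_{g_0}|\le\sqrt r\,e^{\delta r}\|g-g_0\|$.

## 5 Conclusion

The exponent $2s+3$ has a direct explanation in this proof. In the $H^{-1}$-norm, estimating $n$ coefficients costs a squared error of order $n/T$. Passing to $L^2$ multiplies this by $n^2$, and the result is balanced against the squared bias $n^{-2s}$. Proposition 1 shows that the data cannot separate weight functions more finely than the $H^{-1}$-norm allows.

The argument relies on stationarity, Gaussian noise and continuous observation. The separate results of Reiß (2002a) on discrete observations, adaptive estimation and testing are not treated here.
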